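# Exact Guarantees and Hardness of Choosing eGUBS Schedules in SSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Shortest Path Problems with dead ends, the eGUBS criterion weighs probability-to-goal against an exponential utility of cost with risk factor $\lambda<0$. Its optimal policies depend on the accumulated cost. The eGUBS-VI algorithm can save memory by changing the policy only at $M$ chosen values of this cost, called the schedule. Four strategies for choosing the schedule have been compared experimentally. Here we ask what they guarantee, and whether any efficient strategy guarantees more than taking the first $M$ costs. For positive integer costs and exact policy evaluation, we prove that: (*i*) no schedule is worse than the stationary policy from which eGUBS-VI starts; (*ii*) the worst-case loss is exactly $e^{\lambda(M+1)}$ for the first $M$ costs and for exhaustive search, and exactly $e^{2\lambda}$ for the greedy and uniform strategies, whatever $M\ge1$ is; and (*iii*) for every fixed $\varepsilon>0$, unless P = NP, no polynomial-time strategy always comes within $(1-\varepsilon)e^{\lambda(M+1)}$ of the best $M$-point schedule, even on instances whose optimal policy can be computed in polynomial time. When $e^\lambda$ is given in binary, the problem is NP-hard already for two points. These results concern the policies that eGUBS-VI builds from a schedule, rather than all piecewise-stationary policies.

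## 1 Introduction

In a Stochastic Shortest Path Problem (SSP) (Bertsekas and Tsitsiklis 1991), an agent pays for actions with random outcomes until it arrives at a goal. When dead ends cannot be avoided, the agent has two concerns: how likely it is to arrive, and how much it pays.

Several criteria rank these concerns lexicographically (Kolobov, Mausam, and Weld 2012; Teichteil-Königsbuch 2012; Trevizan, Teichteil-Königsbuch, and Thiébaux 2017). The GUBS criterion (Freire and Delgado 2017) combines them in one utility function. For its exponential case, eGUBS, Freire, Delgado, and Reis (2019) showed that a stationary policy is optimal once the accumulated cost reaches a value $C_{max}$. Their eGUBS-VI algorithm solves the problem backwards from there, and Crispino, Freire, and Delgado (2023) later gave a heuristic search algorithm.

The resulting table has a size proportional to $C_{max}$. To shorten it, eGUBS-VI accepts a *policy schedule*, which lists the accumulated costs at which the policy may change. Freire, Delgado, and Reis (2019) posed the choice of the best $M$ points as a combinatorial search and tested four strategies: exhaustive, greedy, uniform and initial-dense. In their experiments, greedy search was close to exhaustive search and ahead of the other two. To our knowledge, neither the guarantees of these strategies nor the complexity of the search has been established.

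Related work addresses other questions. Feinberg and Shwartz (1994) showed that sums of objectives with different discount factors have eventually stationary optimal policies. In that setting, Bahmani et al. (2026) proved that optimizing over stationary policies is NP-hard. Balaji et al. (2019) proved that finite-horizon planning with a binary horizon is EXPTIME-complete. In these hardness results the planner chooses the actions. In the schedule problem it chooses only the moments at which the actions are recomputed.

In this paper we determine what the choice of schedule can guarantee, assuming positive integer costs and exact evaluation. We show that every schedule is safe, and we find the exact worst-case loss of the four strategies. Initial-dense, which does not search at all, has the same worst case as exhaustive search. We then show that its guarantee cannot be improved by a constant factor in polynomial time unless P = NP. This holds even when the loss is measured against the best schedule, and even when $M^\varepsilon$ well-placed points are nearly optimal. Under the Strong Exponential Time Hypothesis, the exponent of exhaustive search cannot be reduced by a constant factor either.

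## 2 Stochastic Shortest Path Problem

An SSP $\langle\mathcal S,\mathcal A,P,c,\mathcal G\rangle$ has finite sets of states and actions, transition probabilities $P(s,a,s')$, costs $c(s,a)$ and absorbing goal states $\mathcal G$. The available actions may depend on the state. Throughout, costs are positive integers and $t$ denotes the accumulated cost.

### 2.1 The eGUBS Criterion

Fix a risk factor $\lambda<0$ and a goal utility $K>0$, and write $\gamma=e^\lambda$. A history that reaches a goal with total cost $T$ has utility $\gamma^T+K$. Every other history has utility $0$. Let $J_t^*(s)$ be the optimal expected utility of an agent that is in $s$ and has paid $t$.

The *dual policy* $\pi^\infty$ is a stationary policy that maximizes probability-to-goal and, subject to that, expected exponential utility. Let $p(s)$ and $v(s)$ be these two quantities. Its value after paying $t$ is
$$J_t^\infty(s)=\gamma^tv(s)+Kp(s).$$
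For a non-goal state $s$ and an action $a$, define
$$\Delta v(s,a)=\gamma^{c(s,a)}\sum_{s'}P(s,a,s')v(s')-v(s),\qquad \Delta p(s,a)=p(s)-\sum_{s'}P(s,a,s')p(s').$$
Since $p$ is the maximum probability, $\Delta p\ge0$. Taking $a$ once and then following $\pi^\infty$ changes the value by $\gamma^tA_t(s,a)$, where
$$A_t(s,a)=\Delta v(s,a)-K\gamma^{-t}\Delta p(s,a).\tag{1}$$

By Theorem 4 of Freire, Delgado, and Reis (2019), $\pi^\infty$ is optimal for $t\ge C_{max}$, where
$$C_{max}=\max_{(s,a):\,\Delta v(s,a)>0}\ \frac1{|\lambda|}\ln\frac{\Delta v(s,a)}{K\Delta p(s,a)}.$$
Let $N=\max\{0,\lceil C_{max}\rceil\}$, with $N=0$ if there is no such pair, and let $\mathcal D=\{0,\dots,N-1\}$.

### 2.2 eGUBS-VI and Sub-Optimal Strategies

The following is Algorithm 2 of Freire, Delgado, and Reis (2019) with the full value schedule $\mathcal D$, as in their experiments.

**Definition 1 (Policy of a Schedule).** *Let $\mathcal C\subseteq\mathcal D$. For $t\ge N$, set $\pi_t=\pi^\infty$ and $J_t=J_t^\infty$. For $t=N-1,\dots,0$, set $J_t(s)=\gamma^t+K$ at goals. At the other states, set*
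$$Q_t(s,a)=\sum_{s'}P(s,a,s')J_{t+c(s,a)}(s'),\qquad
\pi_t(s)=\begin{cases}\arg\max_aQ_t(s,a)&t\in\mathcal C,\\ \pi_{t+1}(s)&t\notin\mathcal C,\end{cases}$$
*and $J_t(s)=Q_t(s,\pi_t(s))$. Ties are broken by an arbitrary fixed order. For an initial distribution $\theta$,*
$$\operatorname{Loss}(\mathcal C)=\sum_s\theta(s)\big(J_0^*(s)-J_0(s)\big).$$

The schedule $\mathcal C=\mathcal D$ has loss zero. One run of Definition 1 is called an *evaluation*.

**Definition 2 (Sub-Optimal Strategies).** *Given a budget $1\le M\le N$:*

- ***Exhaustive search*** *returns a schedule of least loss among those with at most $M$ points.*
- ***Greedy search*** *starts from the empty schedule and, $M$ times, adds the point that gives the least loss.*
- ***Uniform*** *takes $0$ and $M-1$ further points, spaced about $N/M$ apart.*
- ***Initial-dense*** *takes $\{0,\dots,M-1\}$.*

If $M>N$, all four strategies return $\mathcal D$.

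## 3 Guarantees for Every Schedule

An action chosen at a schedule point is reused at lower costs, for which it was never compared with the alternatives. Theorem 1 shows that the result still cannot fall below the dual policy. The proof adapts the monotonicity argument for modified policy iteration (Puterman and Shin 1978). It is also the main tool in our hardness proofs.

**Theorem 1 (Safety).** *For every schedule, the normalized gain*
$$\Gamma_t(s)=\gamma^{-t}\big(J_t(s)-J_t^\infty(s)\big)$$
*satisfies $\Gamma_t(s)\ge\Gamma_{t+1}(s)\ge0$ for all $s$ and $t$.*

*Proof.* The gain is zero at goals and for $t\ge N$. Elsewhere,
$$\gamma^{-t}\big(Q_t(s,a)-J_t^\infty(s)\big)=A_t(s,a)+\gamma^{c(s,a)}\sum_{s'}P(s,a,s')\Gamma_{t+c(s,a)}(s').$$
Assume that $\Gamma_u\ge\Gamma_{u+1}$ for all $u>t$. Let $a=\pi_{t+1}(s)$ and $c=c(s,a)$. At cost $t$, the algorithm either keeps $a$ or picks an action with at least the same $Q_t$. By (1), $A_t\ge A_{t+1}$. Hence
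$$\begin{aligned}
\Gamma_t(s)&\ge A_t(s,a)+\gamma^c\sum_{s'}P(s,a,s')\Gamma_{t+c}(s')\\
&\ge A_{t+1}(s,a)+\gamma^c\sum_{s'}P(s,a,s')\Gamma_{t+1+c}(s')=\Gamma_{t+1}(s).
\end{aligned}$$
The result follows by downward induction on $t$. □

**Theorem 2 (Initial Segment).** *Let $j\ge0$. If $\mathcal C$ contains $\{0,\dots,j-1\}$, then $\operatorname{Loss}(\mathcal C)\le\gamma^{j+1}$, whatever its other points are.*

*Proof.* From a non-goal state $s$, every policy pays at least one more unit and reaches a goal with probability at most $p(s)$. Thus
$$J_t^*(s)\le\gamma^{t+1}+Kp(s)\le\gamma^{t+1}+J_t^\infty(s).$$
By Theorem 1, $e_t=\max_s(J_t^*(s)-J_t(s))\le\gamma^{t+1}$, so $e_t\le\gamma^{j+1}$ for all $t\ge j$. For $t<j$, both $J_t^*$ and $J_t$ are obtained by maximizing over actions. This gives $e_t\le\sup_{u>t}e_u$, and therefore $e_0\le\gamma^{j+1}$. □

**Theorem 3 (One Point).** *A best one-point schedule can be found with at most $2|\mathcal S||\mathcal A|$ evaluations, independently of $C_{max}$.*

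*Proof.* For the schedule $\{t\}$, the action chosen in $s$ maximizes $A_t(s,\cdot)$, which is affine in $\gamma^{-t}$. The upper envelope of these affine functions has at most $|\mathcal A|-1$ breakpoints for each state. The breakpoints of all states, and the open intervals between them, split $\mathcal D$ into at most $2|\mathcal S||\mathcal A|$ runs on which the chosen decision rule is constant.

Suppose $t$ and $t+1$ lie in the same run. The policies of $\{t\}$ and $\{t+1\}$ differ only at cost $t+1$, where the second uses a maximizing action instead of $\pi^\infty$. So the second is at least as good, and only the last point of each run needs to be evaluated. □

## 4 Worst-Case Loss of the Strategies

In this section we build a family of SSPs, which we call locks. A lock is a chain in which each schedule point normally improves only one state, as in the familiar slow example for policy iteration. We add a small signal that can improve the whole chain at once.

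### 4.1 Normalized Values

Given an integer $L\ge1$ and $\varepsilon\in(0,1)$, let
$$\eta=\frac{\varepsilon\gamma^L(1-\gamma)}{4L(K+2)},\qquad \beta=(1-\eta)\gamma,\qquad b=\frac{\eta\gamma}{1-\beta}.$$
Since $\eta\le(1-\gamma)/8$, we have $\beta\ge\gamma^2$ and $1-b=(1-\gamma)/(1-\beta)\ge1/2$.

All our constructions follow the same conventions:

- Costs are $1$. There are a goal $g$, an absorbing dead end $\bot$, and a neutral state $o$.
- Every action outside $g$ and $\bot$ leads to $g$ with probability $\eta$. Otherwise it follows a *nominal* distribution $\bar P$. We describe only $\bar P$, and any mass left unspecified goes to $o$.
- A state with one action is *passive*. The state $o$ is passive and nominally returns to itself.
- Only actions called *go* put mass on $\bot$. Every state with a *go* action also has a *stop* action.

The dual policy therefore always chooses *stop* over *go*. For $s\ne\bot$ it has $p(s)=1$ and $v(s)\ge b$, and $v(o)=b$. Define
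$$G_t(s)=\frac{J_t(s)-K-\gamma^tb}{\gamma^t(1-b)},\qquad R_t=\frac{K\gamma^{-t}+b}{1-b}.$$
Then $G_t(g)=1$, $G_t(o)=0$ and $G_t(\bot)=-R_t$. The penalty $R_t$ is strictly increasing in $t$, and $1+R_t\le2(1+K\gamma^{-t})$.

Because $b=\eta\gamma+\beta b$, the value of an action at cost $t$ on this scale is
$$\beta\sum_{s'}\bar P(s,a,s')G_{t+1}(s').$$
For $s\ne\bot$ we have $G_t(s)=(v(s)-b+\Gamma_t(s))/(1-b)$. Theorem 1 and the bound $J_t\le K+\gamma^t$ then give
$$0\le G_{t+1}(s)\le G_t(s)\le1\qquad(s\ne\bot).\tag{2}$$

### 4.2 Locks

**Definition 3 (Lock).** *A lock has links $w_1,\dots,w_L$ and a passive state $\bar w$. We put $w_{L+1}=g$, and the initial state is $w_1$. Its parameters are $\delta\in(0,\eta]$ and two distributions $\nu^+,\nu^-$ on states other than the links, $\bar w$ and $\bot$.*

- *The action of $\bar w$, and* stop *at every link, put mass $1-\eta$ on $\bar w$ and distribute $\eta$ according to $\nu^-$.*
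- *The action* go *at $w_i$ puts mass $1-\eta-\delta$ on $w_{i+1}$ and $\delta$ on $\bot$, and distributes $\eta$ according to $\nu^+$.*

*The signal of the lock is $h(t)=\sum_s(\nu^+(s)-\nu^-(s))G_t(s)$.*

A link that uses *stop* at cost $t$ has $G_t(w_i)=G_t(\bar w)$. At cost $t$, the value of *go* minus the value of *stop* at $w_i$ is $\beta$ times
$$\eta h(t+1)+(1-\eta-\delta)\big(G_{t+1}(w_{i+1})-G_{t+1}(\bar w)\big)-\delta\big(G_{t+1}(\bar w)+R_{t+1}\big).\tag{3}$$

**Lemma 1 (Closed and Open Locks).**

*(a) If $\pi_0(w_1)$ is* stop*, the loss is at least $(1-\varepsilon)\gamma^L$. This happens whenever $|\mathcal C|<L$ and $h(t)\le0$ for all $t$.*

*(b) Suppose that $\min\mathcal C=L-1$, that $\eta h(L)>\delta(1+R_L)$, and that $G_L(w_i)\ge G_L(\bar w)$ for all $i\le L$. Then the loss is at most $\varepsilon\gamma^L$.*

*Proof.* We use three estimates for the expected utility from $w_1$.

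First, a policy that takes *go* at every link it visits either finishes or advances with probability at least $1-2\eta$ at each step. Its value is at least
$$(1-2\eta)^L(K+\gamma^L)\ge K+\gamma^L-2\eta L(K+1).$$

Second, reaching $g$ before cost $L$ requires the direct exit to $g$ or a branch to $\nu^\pm$. These have total probability at most $2\eta$ per step. Hence every policy has value at most $K+\gamma^L+2\eta L$.

Third, after *stop* the agent leaves $\bar w$ with probability at most $2\eta$ per step. A policy that starts with *stop* therefore has value at most $K+2\eta/(1-\gamma)$.

By the choice of $\eta$, we have $2\eta L(K+2)\le\varepsilon\gamma^L/2$ and $2\eta/(1-\gamma)\le\varepsilon\gamma^L/2$. The first and third estimates give the loss bound in (a).

Now suppose that $h\le0$, and let $n_t=|\mathcal C\cap[t,\infty)|$. We claim that at cost $t$ every link $w_i$ with $i\le L-n_t$ uses *stop*. This holds for $t\ge N$, and it passes from $t+1$ to $t$ when $t\notin\mathcal C$. If $t\in\mathcal C$ and $i\le L-n_t$, then $i+1\le L-n_{t+1}$. So $w_{i+1}$ is a link that uses *stop* at $t+1$, and (3) is negative. This proves the claim. If $|\mathcal C|<L$, it applies to $w_1$ at cost $0$.

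In (b), the hypotheses and (2) make (3) positive for every link at $t=L-1$. All links choose *go* and keep it at every lower cost. The first two estimates give the bound. □

### 4.3 The Four Strategies

**Theorem 4 (Worst-Case Loss).** *Fix $\lambda<0$, $K>0$ and $M\ge1$. The supremum of the loss, over SSPs with positive integer costs and over initial distributions, is:*

| Strategy | Worst-case loss |
|---|---|
| Exhaustive search | $\gamma^{M+1}$ |
| Initial-dense | $\gamma^{M+1}$ |
| Greedy search | $\gamma^2$ |
| Uniform | $\gamma^2$ |

*Each value is approached by SSPs with unit costs.*

*Proof.* Theorem 2 gives the upper bounds for initial-dense, exhaustive search and uniform.

The first point of greedy search is at least as good as $\{0\}$, whose loss is at most $\gamma^2$. Adding $0$ to a schedule never increases the loss, since it only turns the last backup into a maximization. So the loss of greedy search does not increase while $0$ is still available. Once $0$ is taken, Theorem 2 applies.

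For the first two lower bounds, take a lock with $L=M+1$, $\delta=\eta$, and $\nu^+=\nu^-$ concentrated on $o$. By Lemma 1(a), every schedule with at most $M$ points loses at least $(1-\varepsilon)\gamma^{M+1}$.

For the other two, take the same kind of lock with $L=2$, and a positive integer $N_1$ greater than its $C_{max}$. Choose integers $N_1\le T_1<\dots<T_M$ and add $M$ *decoy* states. At decoy $j$, *stop* leads to $o$, while *go* puts mass $\delta_j$ on $\bot$ and the rest on $g$. Choose $\delta_j$ so that
$$R_{T_j+1}<(1-\delta_j)/\delta_j<R_{T_j+2}.$$
Then *go* is strictly better at costs up to $T_j$, and strictly worse above. Decoy $j$ is preceded by a line of $T_j$ passive states, so it can be visited only at cost $T_j$. The initial distribution gives mass $1-\varepsilon$ to $w_1$ and mass $\varepsilon/M$ to the start of each line.

Decoy $j$ yields a fixed positive gain if $T_j\in\mathcal C$, and no gain otherwise. Points at or above $N_1$ leave both links at *stop*. If $\mathcal C$ has at most one point below $N_1$, then (3) shows that $w_1$ keeps *stop*. In that case the value from $w_1$ does not depend on $\mathcal C$.

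Greedy search therefore selects $T_1,\dots,T_M$. If $T_M$ is large enough, uniform has no point below $N_1$ other than $0$. By Lemma 1(a), both lose at least $(1-\varepsilon)^2\gamma^2$. Let $\varepsilon\to0$. □

In the last example, the schedule $\{0,1\}$ is optimal from $w_1$ and has loss at most $\varepsilon$. Thus greedy search, with any budget, can miss nearly all of a gain that two points obtain.

## 5 Complexity of the Combinatorial Search

Theorem 4 leaves open whether a strategy can efficiently find a good schedule when one exists. We now make the signal of a lock positive only when the spacing of the schedule points encodes a satisfying assignment of a formula. In this section $\gamma$, $K$ and all probabilities are rational.

### 5.1 Recording the Schedule

Add *recorder* states $z_1,\dots,z_k$, and put $z_0=g$. At $z_i$, *stop* leads to $o$, and *go* puts mass $1-\delta$ on $z_{i-1}$ and $\delta$ on $\bot$. Define
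$$q_i(t)=\beta^{-i}\big(G_t(z_i)-G_{t+1}(z_i)\big).$$
Whatever the schedule, *go* at $z_1$ has value $\beta(1-\delta(1+R_{t+1}))$ at cost $t$. Hence $\delta(1+R_{t+1})<1$ implies $t\in\mathcal D$.

**Lemma 2 (Recorders).**

*(a) For every schedule, $q_i(t)\ge0$ and $\sum_tq_i(t)\le1$.*

*(b) If $\tau_1>\dots>\tau_k$ are the $k$ largest points of the schedule, then*
$$q_i(\tau_i)\ge1-k\beta^{-k}\delta(1+R_{\tau_1+1}).$$

*Proof.* Nonnegativity follows from (2). Induction on $i$ gives $G_t(z_i)\le\beta^i$, and the sum telescopes. This proves (a).

For (b), we first show that $z_i$ uses *stop* at all costs above $\tau_i$. This is clear for $i=1$. For $i>1$, any point above $\tau_i$ is some $\tau_j$ with $j<i$. By induction, $z_{i-1}$ uses *stop* at $\tau_j+1$, so *go* at $z_i$ has negative value at $\tau_j$. It follows that $G_{\tau_i+1}(z_i)=0$.

At $\tau_i$ the algorithm maximizes, so
$$G_{\tau_i}(z_i)\ge\beta G_{\tau_i+1}(z_{i-1})-\delta(1+R_{\tau_1+1}).$$
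For $i>1$, (2) gives $G_{\tau_i+1}(z_{i-1})\ge G_{\tau_{i-1}}(z_{i-1})$. Induction now gives $G_{\tau_i}(z_i)\ge\beta^i-i\delta(1+R_{\tau_1+1})$, which implies (b). □

By part (a), $q_i$ is a sub-probability distribution over costs for every schedule. This is what prevents an unintended schedule from opening the lock.

### 5.2 Hardness with Polynomial $C_{max}$

The next construction borrows two devices. Splitting the variables into blocks follows Pătraşcu and Williams (2010). Representing subtraction with a common offset is used by Balaji et al. (2019).

**Lemma 3 (Formula Lock).** *Fix $K>0$ and $\varepsilon\in(0,1)$. Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses. Let $1\le k\le n$, $W=2^{\lceil n/k\rceil}$, $L\ge1$ and $\gamma\in(0,1)$. In time polynomial in $|\varphi|$, $W$, $L$ and the bit length of $\gamma$, one can construct a unit-cost SSP such that:*

1. *if $\varphi$ is satisfiable, some schedule with $k+2$ points has loss at most $\varepsilon\gamma^L$;*
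2. *otherwise, every schedule with fewer than $L$ points has loss at least $(1-\varepsilon)\gamma^L$;*
3. *$N=O\!\left(L+kW+\frac1{1-\gamma}\log\frac{mkWL}{1-\gamma}\right)$.*

*Proof.* **Encoding.** Split the variables into $k$ blocks of size at most $\lceil n/k\rceil$. Map the window
$$I_i=\{(k-i)W+1,\dots,(k-i+1)W\}$$
onto the assignments of block $i$. For a literal $\ell$ of block $i$, let $E_\ell\subseteq I_i$ contain the integers whose assignment makes $\ell$ true. Define
$$y_\ell(t)=\sum_{d\in E_\ell}q_i(t+d).$$
By Lemma 2(a), for every schedule and every $t$,
$$y_\ell(t)\ge0,\qquad y_\ell(t)+y_{\neg\ell}(t)\le1.\tag{4}$$

**Construction.** Let $H=kW+1$ and $\sigma=\beta^{H+k}/(2kH)$. Take a lock of length $L$ and $k$ recorders, with
$$\delta=\frac{\eta\sigma}{16m(1+R_{L+H})}.$$
Put $z_{i,1}=z_i$. For $2\le d\le H$, add a passive state $z_{i,d}$ leading to $z_{i,d-1}$. An action that puts mass $r$ on $z_{i,d}$ thereby adds $r\beta^dG_{t+d}(z_i)$ to its value at cost $t$.

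Add a passive state $\bar u$ with mass $\sigma\beta^{-d-i}$ on every $z_{i,d}$. For clause $j$, add a state $u_j$ with one action for each of its literals. The action of a literal $\ell$ in block $i$ has the same masses as $\bar u$, except that the mass on $z_{i,d}$ is multiplied by
$$1+\mathbf 1[d\in E_\ell]-\mathbf 1[d-1\in E_\ell]\in\{0,1,2\}.$$
The total mass is at most $2kH\sigma\beta^{-H-k}=1$. By the definition of $q_i$, this action has value $G_t(\bar u)+\sigma y_\ell(t)$ at cost $t$.

Let $\nu^+$ put mass $1/(2m)$ on each $u_j$. Let $\nu^-$ put mass $1/2$ on $\bar u$ and $\sigma(m-\frac12)/(2m)$ on $g$. Writing $\ell_j(t)=\pi_t(u_j)$, we obtain
$$h(t)=\frac{\sigma}{2m}\Big(\sum_{j=1}^my_{\ell_j(t)}(t)-m+\frac12\Big).\tag{5}$$

**Unsatisfiable formulas.** Fix a schedule and a cost $t$. By (4), some assignment makes true all the literals with $y_\ell(t)>1/2$. That assignment falsifies a clause, and all literals of this clause have $y_\ell(t)\le1/2$. Every other clause contributes at most $1$ to (5). Hence $h(t)\le0$, and Lemma 1(a) proves item 2.

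**Satisfiable formulas.** Let $d_i\in I_i$ encode a satisfying assignment, and take
$$\mathcal C=\{L+d_1,\dots,L+d_k,\ L,\ L-1\}.$$
These points are strictly decreasing. They lie in $\mathcal D$ because $\delta(1+R_{L+H})<1$.

Since $k\sigma\beta^{-k}\le1$, Lemma 2(b) gives $q_i(L+d_i)\ge1-1/(4m)$. Every clause therefore has a literal with $y_\ell(L)\ge1-1/(4m)$. As $L\in\mathcal C$, each $u_j$ selects a literal maximizing $y_\ell(L)$. By (5), $h(L)\ge\sigma/(8m)$, so $\eta h(L)>\delta(1+R_L)$.

The links also maximize at cost $L$, which gives $G_L(w_i)\ge G_L(\bar w)$. Lemma 1(b) proves item 1.

**Size.** Only *go* actions have $\Delta p>0$. For them, $\Delta p\ge(1-\eta)\delta$ and $\Delta v\le1$. Thus
$$C_{max}\le\frac1{|\lambda|}\ln\frac1{K(1-\eta)\delta}.$$
Substitute the definitions of $\delta$, $\sigma$ and $\eta$, and use $\beta\ge\gamma^2$ and $|\lambda|\ge1-\gamma$. This gives item 3. All exponents in the construction are $O(L+kW)$, so the probabilities have polynomial bit length. □

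**Theorem 5 (Hardness of the Search).** *Fix $K>0$ and $\varepsilon\in(0,1/2)$. Let $\gamma$ be either a fixed rational in $(0,1)$ or $1-\varepsilon/(M+1)$. It is NP-hard to distinguish between the following cases:*

- *some schedule with at most $M^\varepsilon$ points has loss at most $\varepsilon\gamma^{M+1}$;*
- *every schedule with at most $M$ points has loss at least $(1-\varepsilon)\gamma^{M+1}$.*

*This holds for unit-cost SSPs with at most three actions per state, in which $M$ and $C_{max}$ are polynomially bounded.*

*Proof.* Apply Lemma 3 to a 3-CNF formula, with $k=n$, $W=2$, $M=(n+2)^{\lceil1/\varepsilon\rceil}$ and $L=M+1$. □

For the second choice of $\gamma$, the two cases have loss at most $\varepsilon$ and at least $1-2\varepsilon$, respectively. This is nearly the largest possible gap, since by Theorem 2 no schedule loses more than $1$.

The search problem of Freire, Delgado, and Reis (2019) asks for exactly $M$ points, and the theorem covers that version too. Add an unreachable decoy whose threshold exceeds the bound on $N$ by $M+1$. The new costs in $\mathcal D$ leave every link and recorder at *stop*, so they can pad a schedule without affecting the proof.

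**Corollary 1 (Optimality of Initial-Dense).** *Initial-dense is always within $\gamma^{M+1}$ of the best schedule with at most $M$ points. Fix $K>0$, a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time strategy with at most $M$ points is always within $(1-\varepsilon)\gamma^{M+1}$ of it, even when $C_{max}$ is polynomially bounded.*

*Proof.* The first statement follows from Theorem 2. For the second, use Theorem 5 with accuracy $\varepsilon'$, a rational in $(0,\varepsilon/3]$. In the first case of that theorem, such a strategy has loss at most $(1-\varepsilon+\varepsilon')\gamma^{M+1}<(1-\varepsilon')\gamma^{M+1}$. On these instances eGUBS-VI computes both the optimal value and the value of any schedule in polynomial time. The strategy would therefore distinguish the two cases. □

Exhaustive search uses $O(N^M)$ evaluations. The Strong Exponential Time Hypothesis (SETH) (Impagliazzo and Paturi 2001) states that there is no $\alpha>0$ such that satisfiability can be decided in time $O(2^{(1-\alpha)n})$ for every fixed clause width.

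**Theorem 6 (Exponent of Exhaustive Search).** *Fix $K>0$, a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Consider distinguishing unit-cost instances whose least loss with at most $M$ points is at most $\varepsilon\gamma^{M+1}$ from those where it is at least $(1-\varepsilon)\gamma^{M+1}$. Under SETH, no algorithm does this for all $M$ in time*
$$f(M)\,N^{(1-\alpha)M}|I|^r,$$
*where $|I|$ is the input length, $f$ is any function, and $\alpha\in(0,1)$ and $r>0$ are constants.*

*Proof.* Fix $k\ge(4+4r)/\alpha$, and put $M=k+2$ and $L=M+1$. Apply Lemma 3 to a formula of fixed clause width, so that $m$ is polynomial in $n$. Then $N=O(W)$. There are $W\operatorname{poly}(n)$ transitions, each described by $O(W)$ bits, so $|I|=W^2\operatorname{poly}(n)$. The algorithm would decide satisfiability in time
$$W^{(1-\alpha)(k+2)+2r}\operatorname{poly}(n)\le2^{(1-\alpha/2)n}\operatorname{poly}(n).$$
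This holds for every clause width, contradicting SETH. □

### 5.3 Two Schedule Points

When $\gamma$ is given in binary, $C_{max}$ can be exponential in the input length. One point still needs few evaluations, by Theorem 3. With two points, the distance between them can hold an entire assignment. We use the encoding by prime cycles of Stockmeyer and Meyer (1973).

**Theorem 7 (Two Points).** *Fix $K>0$, $\varepsilon\in(0,1/3)$ and $M\ge2$, and let $\gamma$ be part of the input. For unit-cost SSPs with at most two actions per state, it is NP-hard to distinguish between the following cases:*

- *some two-point schedule has loss at most $\varepsilon$;*
- *every schedule with at most $M$ points has loss at least $1-2\varepsilon$.*

*Proof.* **Construction.** Take a 3-CNF formula with $n$ variables and $m$ clauses. An integer $d\ge0$ makes variable $i$ true when the $i$-th prime divides $d$. Let $Z$ be the product of the first $n$ primes. Every assignment is encoded by some $d<Z$. The truth of clause $j$ depends only on $d$ modulo $Z_j$, a product of at most three of these primes. Let $\Phi(d)$ be the number of clauses satisfied by $d$.

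Take a lock and one recorder $z_1$, with
$$L=M+1,\quad \rho=\frac{\varepsilon}{32mZL},\quad \gamma=1-\rho,\quad \sigma=\rho\beta^3,\quad \delta=\frac{\eta\sigma}{32m(1+2K)}.$$
Then $\gamma^L\ge1-\varepsilon$. For $t\le L+Z+1$ we have $\gamma^{-t}\le2$, and hence
$$\delta(1+R_t)\le\frac{\eta\sigma}{16m}.\tag{6}$$

For each clause $j$, add a cycle of passive states $x_{j,r}$, indexed by $r$ modulo $Z_j$. The state $x_{j,r}$ puts mass $1-\rho$ on $x_{j,r+1}$. It puts the remaining mass $\rho$ on $z_1$ if $r$ satisfies clause $j$, and on $o$ otherwise. With $\kappa=(1-\rho)\beta$,
$$G_t(x_{j,0})=\rho\beta\sum_{d\ge0}\kappa^d\,\mathbf 1[d\text{ satisfies clause }j]\,G_{t+1+d}(z_1).$$
Also add a passive state $x'_j$ leading to $x_{j,0}$, so that $G_t(x'_j)=\beta G_{t+1}(x_{j,0})$.

Let $\nu^+$ put mass $\beta/(2m)$ on each $x_{j,0}$. Let $\nu^-$ put mass $1/(2m)$ on each $x'_j$ and $\sigma(m-\frac12)/(2m)$ on $g$. The SSP has polynomial size, and
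$$h(t)=\frac\sigma{2m}\Big(\sum_{d\ge0}\kappa^d\Phi(d)\,q_1(t+1+d)-m+\frac12\Big).$$

**Unsatisfiable formulas.** Here $\Phi\le m-1$, so Lemma 2(a) gives $h<0$ for every schedule. By Lemma 1(a), a schedule with at most $M$ points loses at least $(1-\varepsilon)\gamma^L\ge1-2\varepsilon$.

**Satisfiable formulas.** Let $d<Z$ satisfy the formula. Take $\tau=L+1+d$ and $\mathcal C=\{\tau,L-1\}$. By (6), both points lie in $\mathcal D$, and Lemma 2(b) gives $q_1(\tau)\ge1-1/(16m)$. Moreover,
$$\kappa^d\ge(1-\rho)^{3Z}\ge1-\frac3{32m}.$$
Thus $h(L)\ge\sigma/(8m)$, and $\eta h(L)>\delta(1+R_L)$.

It remains to check that $G_L(w_i)\ge G_L(\bar w)$. Since $q_1$ vanishes above $\tau$, we have $h(\tau+1)<0$. By (3), every link other than $w_L$ keeps *stop* at $\tau$, and so still uses it at $L$. Any link using *stop* satisfies the inequality with equality. If $w_L$ uses *go*, then (2) and (6) give
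$$G_L(w_L)\ge\beta(1-2\eta)>\tfrac12.$$
On the other hand, $G_t(\bar w)\le\beta(\eta+G_{t+1}(\bar w))$ for all $t$, so $G_L(\bar w)\le\eta/(1-\gamma)\le1/8$. Lemma 1(b) now gives a loss of at most $\varepsilon$. □

## 6 Conclusion

For positive integer costs and a full value schedule, every policy schedule gives eGUBS-VI at least the value of the dual policy. Taking the first $M$ costs limits the loss to $e^{\lambda(M+1)}$. Exhaustive search has the same worst case. Unless P = NP, no polynomial-time strategy improves this bound by a constant factor, even when compared only with the best schedule. Greedy search and the uniform strategy guarantee no more with $M$ points than with one.

These worst cases do not contradict the good behavior of greedy search in the published experiments. Theorem 2 gives a way to combine search with a guarantee: reserve $j$ points for $\{0,\dots,j-1\}$ and search for the others. The loss is then at most $e^{\lambda(j+1)}$, whatever the search returns.

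Our lower bounds depend on the one-step look-ahead with which eGUBS-VI chooses actions at a schedule point. In a lock, the stationary policy that always takes *go* is nearly optimal, although the algorithm cannot find it without a long or carefully spaced schedule. Obtaining a better worst-case guarantee from $M$ points therefore requires a different rule for choosing the actions.
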